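# Hyperdimension, Not Width: The Capacity of Random Binary Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A G-Net is a floating-point network that is converted, without retraining, into a random binary network of hyperdimension $N$. We ask how much the converted network can memorize when its widths are unlimited. For fully binary networks, which include the TASU variant, we prove that $L$ layers memorize at most $\tilde O(L^5N^4)$ points. This gives a generalization bound involving no width, input dimension, weight norm or margin. With any constant level of noise in the embedding, the capacity at fixed depth $L\ge 3$ is $\tilde\Theta(N^2)$. In contrast, three RASU layers memorize $2^{\Theta(N)}$ points. Giving each TASU neuron its own embedding matrix also breaks the bound, raising the capacity to $N^{\Omega(L)}$. The main tool is a comparison lemma: under every prior, about $N^2$ random coordinates of a binary vector predict a label nearly as well as $N$ signs of Gaussian projections.

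## 1 Introduction

Hyperdimensional computing (HDC) represents data by long random binary vectors and processes them with simple bit operations [1, 2]. Aghasi, Marshall, Pourmand and Whiting [3] connected HDC with deep learning through *G-Nets*. A G-Net is trained in floating point. Each layer is then replaced by a map
$$y\mapsto \tau\big(\mathrm{sign}(WG^\top)\,\mathrm{sign}(Gy)\big),$$
where $G$ is a Gaussian matrix with $N$ rows. By Grothendieck's identity, the resulting *embedded hyperdimensional* (EHD) G-Net approximates the original when the hyperdimension $N$ is large. Their two main variants are RASU networks, with $\tau=\mathrm{ReLU}$, and TASU networks, with $\tau=\mathrm{sign}$.

The analysis in [3] fixes a network and finds a sufficient hyperdimension. In this paper we fix the hyperdimension and ask what *any* G-Net can still express after conversion. Can extra width compensate for a small $N$? Standard capacity bounds do not settle this. Counting binary weights gives a bound that grows with the width. Bounds based on products of norms [4, 5] avoid the width, but the mean response of a TASU neuron has slope of order $\sqrt N$, so they suggest a capacity of order $N^L$. Appendix A reviews the closest earlier work.

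We give three answers. First, the capacity of a fully binary EHD G-Net is polynomial in $N$ and $L$, however wide the network is. Second, we find the exact power of $N$ in three cases: noisy embeddings at fixed depth, two layers, and orthonormal data at any depth. Third, we show that two design choices have exponential consequences.

- In [3], replacing RASU by TASU multiplies the sufficient hyperdimension by a factor involving a margin and a logarithm. We show that memorizing $m$ orthonormal points takes hyperdimension $O(\log m)$ with RASU, but $\tilde\Omega(m^{1/3})$ with TASU at every width and depth.
- In [3], using a separate embedding matrix for each neuron saves only a logarithm. We show that it makes the capacity exponential in the depth.

| Network, with unlimited widths | Capacity |
|---|---|
| TASU, $3\le L\le\sqrt N$ | between $\tilde\Omega(LN^2)$ and $\tilde O(L^5N^4)$ |
| TASU, noisy embedding, $3\le L\le\sqrt N$ | between $\tilde\Omega(LN^2)$ and $\tilde O(L^3N^2)$ |
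| Arbitrary binary activations, $L=2$ | $\tilde\Theta(N^3)$ |
| Arbitrary binary activations, orthonormal data, any $L\ge2$ | $\tilde\Theta(N^3)$ |
| TASU, one embedding per neuron, odd $N\ge 49$ | at least $\lfloor(N/49)^L\rfloor$ |
| RASU, $L=3$ | $2^{\Theta(N)}$ |

Section 2 defines the problem, and Section 3 states the comparison lemma. Section 4 treats fully binary networks, and Section 5 treats the two variants that escape the bound. Section 6 discusses what remains open. All proofs are in the Appendix.

**Notations.** We write $\mathbb S^{k-1}$ and $\mathbb B_2^k$ for the unit sphere and ball, and $\|\cdot\|$ for the Euclidean norm of a vector or tensor. We set $\mathrm{ASU}(t)=\frac2\pi\arcsin t$ and $\mathrm{sign}(0)=1$. Gaussian vectors and matrices have independent standard normal entries. Unless defined otherwise, $C$ and $c$ are positive absolute constants that may change between occurrences. A tilde hides logarithmic factors.

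## 2 Capacity Problem

**Definition 2.1 (EHD G-Net, following [3]).** Let $W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$, $\ell=1,\dots,L$, have unit rows, with $n_L=1$. Let $G_\ell\in\mathbb R^{N_\ell\times n_{\ell-1}}$ be independent Gaussian matrices. On a nonzero input $y_0=x$, put
$$y_\ell=\tau_\ell\big(\mathrm{sign}(W_\ell G_\ell^\top)\,\mathrm{sign}(G_\ell y_{\ell-1})\big).$$
The integer to which a neuron applies its activation is its *count*. The network is:

- *fully binary* if each neuron applies an arbitrary map $\mathbb Z\to\{-1,1\}$ of its own;
- *TASU* if all these maps are $\mathrm{sign}$;
- *RASU* if hidden neurons apply $\mathrm{ReLU}$ and the output neuron applies $\mathrm{sign}$.

As in [3], the weights and activations are chosen before the $G_\ell$ are drawn. Fully binary networks allow thresholds on the counts, and also constant neurons, which supply biases.

HDC is often intended for unreliable hardware, so we also consider a *noisy embedding* with parameter $\rho\in(0,1)$. The binary weights are unchanged, but $\mathrm{sign}(G_\ell y)$ is replaced by
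$$\zeta_\ell\odot\mathrm{sign}\big((\rho G_\ell+\sqrt{1-\rho^2}\,G'_\ell)\,y\big).$$
Here $G'_\ell$ is an independent Gaussian matrix and $\zeta_\ell$ has independent signs of mean $\rho$. Thus both the stored matrix and the hypervector are corrupted. The model of [3] is $\rho=1$, which is our default.

Suppose that the cosine between a neuron's row and its input is $\alpha$. By Grothendieck's identity, its count is a sum of $N_\ell$ independent signs of mean $\rho\,\mathrm{ASU}(\rho\alpha)$. Hoeffding's inequality gives
$$\mathbb P\{\alpha\cdot\text{count}\le0\}\le\exp(-2\rho^4\alpha^2N_\ell/\pi^2).\tag{1}$$

**Definition 2.2 (Capacity).** Fix a type of network, a depth and the hyperdimensions, and leave all widths free. This family *memorizes* $x_1,\dots,x_m$ if, for every $\varepsilon\in\{-1,1\}^m$, some member outputs $\varepsilon_i$ on $x_i$ with probability at least $0.9$, for each $i$. The *capacity at hyperdimension $N$* is the largest such $m$, over all input dimensions and all $N_1,\dots,N_L\le N$.

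Write $F(x)=\mathbb E\,y_L$, so that the error probability on an example $(x,Y)$ is $(1-YF(x))/2$. The Rademacher complexity of the family is
$$\mathcal R_m=\sup_{x_1,\dots,x_m}\mathbb E_\varepsilon\sup_F\frac1m\sum_{i=1}^m\varepsilon_iF(x_i).$$
Memorizing $m$ points forces $\mathcal R_m\ge0.8$.

## 3 Main Idea

A natural plan is to keep a few random neurons in each layer and show that the output barely changes. The obstacle is that $\mathrm{sign}$ amplifies errors. Changing a small fraction $\delta$ of a binary vector changes a fraction of order $\sqrt\delta$ of its embedding, and this compounds across layers.

We instead track how well the *label* can be predicted. For a random label $Y\in\{-1,1\}$ and an observation $D$, define
$$\Psi(D)=\mathbb E\big(\mathbb E[Y\mid D]\big)^2=\sup_{|f|\le1}\mathbb E\big[2Yf(D)-f(D)^2\big].$$
The two formulas imply three properties.

- (P1) Processing $D$, possibly with independent randomness, cannot increase $\Psi$.
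- (P2) Changing the law of $(Y,D)$ by $\delta$ in total variation changes $\Psi$ by at most $4\delta$.
- (P3) If $|f|\le1$, then $(\mathbb E\,Yf(D))^2\le\Psi(D)$.

The following lemma compares two ways of observing a hidden vector $u$.

**Lemma 3.1 (Comparison).** *Let $Y$, $D$ and $u\in\mathbb B_2^k$ be measurable with respect to a $\sigma$-field $\mathcal E$. Given $\mathcal E$, let $X_1,X_2,\dots$ be i.i.d. with mean $u$ and $\mathbb E[X_1X_1^\top\mid\mathcal E]\preceq I$. Put*
$$B_j=(h_j,s_j),\qquad s_j=\zeta_j\,\mathrm{sign}\Big(\langle h_j,\rho u\rangle+\sqrt{1-\rho^2\|u\|^2}\,\xi_j\Big).$$
*Here $h_j\in\mathbb R^k$ and $\xi_j\in\mathbb R$ are Gaussian, $\zeta_j$ is a sign of mean $\rho$, and these variables are independent of each other and of everything else. Then, for all $N,T\ge1$,*
$$\Psi(D,B_1,\dots,B_N)\le\Psi(D,X_1,\dots,X_T)+N\omega(T),$$
*where $\omega(T)=C\log(2T)/\sqrt T$ if $\rho=1$, and $\omega(T)=(1-\rho^2)^{-2}/T$ if $\rho<1$.*

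For example, if $u=y/\sqrt n$ with $y\in\{-1,1\}^n$, we may take $X=\sqrt n\,y_te_t$ for a uniform coordinate $t$. An entire layer can therefore be replaced by about $N^2$ sampled neurons, or about $N$ in the noisy case.

The loss $N\omega(T)$ does not depend on $k$. We can thus work backward from the output, sampling the same number of neurons in every layer, and the losses simply add. At the input we are left with a short description of the sampled neurons from which the labels can be predicted. A short description cannot predict many random labels.

## 4 Capacity of Fully Binary EHD G-Nets

**Theorem 4.1.** *Consider fully binary EHD G-Nets with $L$ layers, hyperdimensions $N_1,\dots,N_L\le N$, and arbitrary widths and input dimension. For every $m\ge2$,*
$$\mathcal R_m^2\le CL\Big(\frac{N^4}{m}\Big)^{1/5}\log m.$$
*With a noisy embedding,*
$$\mathcal R_m^2\le\frac{CL}{(1-\rho^2)^2}\Big(\frac{N^2\log m}{m}\Big)^{1/3}.$$

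**Corollary 4.1.** *The capacity of these networks is $O(L^5N^4\log^5(2LN))$. It is $O(N^3\log^2(2N))$ when $L=2$, and $O_\rho(L^3N^2\log(2LN))$ with a noisy embedding. Moreover, with probability at least $1-\delta$ over $m$ i.i.d. examples, every network in the family satisfies*
$$\text{test error}\le\text{training error}+\mathcal R_m+\sqrt{\log(1/\delta)/(2m)},$$
*where both errors are averaged over the embedding.*

So once $m$ exceeds a fixed polynomial in $N$ and $L$, any training accuracy that survives conversion must generalize. This holds even if the floating-point network could have fitted every labeling. The next result shows that the power of $N$ is optimal in the noisy case.

**Theorem 4.2.** *Fix $\rho\in(0,1]$. For all sufficiently large $N$ and $3\le L\le\sqrt N$, TASU networks have capacity at least $c_\rho LN^2/\log^3N$, where $c_\rho>0$ depends only on $\rho$.*

### 4.1 Unlimited Depth

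Theorem 4.2 shows that depth increases the capacity on suitably structured data. On data spread over many directions, the first two hyperdimensions impose a limit that no depth can overcome.

**Theorem 4.3.** *Let $(x,Y)$ be a random example with $x\in\mathbb S^{p-1}$ and $\mathbb E\,xx^\top\preceq\lambda I$. Consider a fully binary EHD G-Net with $L\ge2$ and input $(x,\beta)$, where $\beta$ is a constant bias coordinate. For every integer $k\ge1$,*
$$\big(\mathbb E\,YF(x,\beta)\big)^2\le(\mathbb EY)^2+4\sqrt{2kN_1\lambda}+CN_2\frac{\log(2k)}{\sqrt k}.\tag{2}$$
*Consequently, such networks memorize at most $CN_1N_2^2\log^2(2N_2)$ orthonormal points. Conversely, if $N_2\ge C$ and $N_1\ge C\log N_2$, two layers with threshold activations memorize at least $cN_1N_2^2/\log N_2$ orthonormal points.*

The lower bound explains the square in $N_2^2$. Flipping one bit among $N^2$ rotates a vector by about $2/N$, which $N$ noiseless hyperplanes detect with constant probability.

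## 5 RASU Activations and Independent Embeddings

Sampling neurons works because all coordinates of a binary vector have the same magnitude. With ReLU, a tiny fraction of the neurons can carry almost all of the norm and drown out the rest. This lets the next embedding test whether any one of exponentially many neurons has fired.

**Theorem 5.1.** *There are absolute constants $C,N_2,N_3$ with the following property. Let $x_1,\dots,x_m\in\mathbb S^{p-1}$ satisfy $\langle x_i,x_j\rangle\le1-\gamma$ for $i\ne j$, where $0<\gamma\le1$. If $N_1\ge C\gamma^{-2}\log(2m)$, then three-layer RASU networks with hyperdimensions $N_1,N_2,N_3$ memorize the inputs $(x_i,1)$. The underlying floating-point G-Nets also classify these inputs correctly. The capacity of three-layer RASU networks is $2^{\Theta(N)}$.*

On orthonormal data, Theorems 4.3 and 5.1 give the separation between $\tilde\Omega(m^{1/3})$ and $O(\log m)$ stated in the Introduction.

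Theorem 4.1 also uses the fact that a layer shares one embedding matrix. Copies of a neuron then make identical errors, so width cannot average the errors away.

**Proposition 5.1.** *Give each neuron of a TASU network its own independent Gaussian matrix with $N$ rows, where $N\ge49$ is odd. Then $L$ layers memorize any $m\le(N/49)^L$ orthonormal points.*

Given its input, each individual neuron has the same law in both models. Hence no argument using only these individual laws can prove Theorem 4.1.

## 6 Concluding Discussion

**The cost of a fully binary pipeline.** The experiments in [3] show a modest accuracy gap between TASU and RASU. Our results show that the gap in required hyperdimension can be exponential, and that no choice of weights, widths or depth removes it. The same restriction gives fully binary networks a generalization guarantee that RASU networks lack.

**Limitations.** We have not determined the power of $N$ for deep noiseless networks on arbitrary data. For TASU it lies between $2$ and $4$, and the power of $L$ is also open. Our proofs cover fully connected layers with Gaussian embeddings. They use rotation invariance, so they do not cover the Rademacher embeddings of [3]. The bounds describe growth rates and are not numerically useful at the hyperdimensions used in practice. We report no experiments.

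# Appendix

## A An Overview of Capacity Bounds

**Counting and norms.** Classical bounds for threshold networks grow with the number of weights [6]. Norm-based bounds [4, 5] remove most or all of the width dependence, but multiply a factor for each layer. Data-dependent bounds [7, 8] replace that product with measured stability properties of the trained network. Theorem 4.1 requires no stability property.

**Noisy networks.** The closest work in spirit is by Fathollah Pour and Ashtiani [9]. They show that noise between layers lets total variation covers compose, which removes the dependence on weight norms. Their bounds still grow with the widths.

**Sampled descriptions.** The closest work in method is by Daniely and Granot [10]. They describe a network through short unbiased random estimators, and handle nonlinearities by multiplying independent copies. The recent preprint [11] samples neurons to obtain width-free covers. Both need norm constraints, and both approximate the network's output.

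**Sources of the proof ideas.** Revealing a random number of coordinates and telescoping is the pinning method [12, 13]. Estimating a nonsmooth functional through a polynomial approximation follows [14], and our variance calculation is Hoeffding's decomposition [15]. The final information argument is standard [16, 17]. The construction for Theorem 4.2 uses the binding and bundling operations of HDC [1, 2]. To our knowledge, Lemma 3.1 and its use across layers are new.

## B Proof of Lemma 3.1

### B.1 Auxiliary Lemmas

Write $\|f\|_1=\mathbb E|f(z)|$ for $z\sim\mathcal N(0,1)$. We use the classical Markov–Bernstein and Jackson–Favard inequalities for the Gaussian weight.

**Lemma B.1 (Freud; see [18, 19]).** *There is an absolute constant $C_0$ such that, for every $d\ge1$:*

*(a) every polynomial $P$ of degree at most $d$ satisfies $\|P'\|_1\le C_0\sqrt d\,\|P\|_1$;*

*(b) for every absolutely continuous $f$ with $\|f'\|_1<\infty$, some polynomial $P$ of degree at most $d$ satisfies $\|f-P\|_1\le C_0d^{-1/2}\|f'\|_1$.*

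Applying (b) to $f(z)=\max(-1,\min(1,\sqrt d\,z))$ gives polynomials $P_d$ with
$$\deg P_d\le d,\qquad\|\mathrm{sign}-P_d\|_1\le Cd^{-1/2}.\tag{3}$$

Define $H_j(g,w)$ by
$$\exp\big(t\langle g,w\rangle-t^2\|w\|^2/2\big)=\sum_{j\ge0}\frac{t^j}{j!}H_j(g,w).$$
This is a homogeneous polynomial of degree $j$ in $w$. For unit $w$ it equals the Hermite polynomial $\mathrm{He}_j(\langle g,w\rangle)$. For Gaussian $g$,
$$\mathbb E\,H_i(g,w)H_j(g,w')=\mathbf 1_{i=j}\,j!\,\langle w,w'\rangle^j.$$
By Bessel's inequality, every square-integrable function $b$ therefore has symmetric coefficient tensors $b^{[j]}$ with
$$\mathbb E\,b(g)H_j(g,w)=\sqrt{j!}\,\langle b^{[j]},w^{\otimes j}\rangle,\qquad\sum_j\|b^{[j]}\|^2\le\mathbb E\,b(g)^2.\tag{4}$$

The next lemma controls an estimator by the $L^1$ norm of a polynomial. This matters because the $L^2$ error in (3) is much larger.

**Lemma B.2.** *Let $c:\mathbb R^k\to[-1,1]$ be measurable, let $\deg P\le d$, and put $r=d+\lceil2C_0^2d\rceil$. There is a function $U$, depending only on $c$, $P$ and $r$, with the following property. If $X_1,\dots,X_r$ are i.i.d. with mean $u$ and $\mathbb EX_1X_1^\top\preceq I$, then*
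$$\mathbb E\,U(X_1,\dots,X_r)=\mathbb E\Big[c(h)P\big(\langle h,u\rangle+\sqrt{1-\|u\|^2}\,\xi\big)\Big],\qquad\mathbb E\,U^2\le2\|P\|_1^2,$$
*where $(h,\xi)$ is Gaussian in $\mathbb R^{k+1}$.*

*Proof.* Write $P=\sum_ip_i\mathrm{He}_i$ and $g=(h,\xi)$. For $w\in\mathbb R^{k+1}$, put
$$f(w)=\sum_ip_i\,\mathbb E\,c(h)H_i(g,w).$$
Integrating the generating function over $\xi$ shows that $f$ depends only on the first $k$ coordinates of $w$. We regard it as a polynomial on $\mathbb R^k$ of degree at most $d$.

Put $\sigma=\sqrt{1-\|u\|^2}$ and $v=(u,\sigma)$. Since $v$ is a unit vector, $f(u)$ is the expectation in the statement. Let $U$ be the polar form of $f$. This is the unique symmetric function of $r$ vectors that is affine in each and satisfies $U(x,\dots,x)=f(x)$.

We may assume $\sigma>0$, since otherwise we can replace $X_i$ by $\theta X_i$ and let $\theta\uparrow1$. Define $Jx=(x,-\langle u,x\rangle/\sigma)$. Then $Jx\perp v$, and direct multiplication gives $J(I-uu^\top)J^\top=I-vv^\top$. Thus the vectors $J(X_i-u)$ are independent and centered, with covariance at most $I$.

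Decompose $g=zv+g^\perp$. For $w\perp v$ the generating function factors, so
$$H_i(g,v+w)=\sum_j\binom ij\mathrm{He}_{i-j}(z)H_j(g^\perp,w).$$
Using $\mathrm{He}_i^{(j)}=j!\binom ij\mathrm{He}_{i-j}$, we obtain
$$f(v+w)=\sum_{j\le d}\frac1{j!}\,\mathbb E\,b_j(g^\perp)H_j(g^\perp,w),\qquad b_j(g^\perp)=\mathbb E\big[c(h)P^{(j)}(z)\mid g^\perp\big].$$
Since $|c|\le1$, we have $|b_j|\le\|P^{(j)}\|_1$. By (4) on $v^\perp$, there are symmetric tensors $T_j$ with
$$f(x)=\sum_{j\le d}\big\langle T_j,(J(x-u))^{\otimes j}\big\rangle,\qquad\|T_j\|^2\le\frac{\|P^{(j)}\|_1^2}{j!}.$$
Uniqueness of the polar form now gives
$$U(X_1,\dots,X_r)=\sum_{j\le d}\binom rj^{-1}\sum_{|S|=j}\Big\langle T_j,\bigotimes_{i\in S}J(X_i-u)\Big\rangle.$$

The term with $S=\emptyset$ is $f(u)$, and all other terms are centered. Terms with different $S$ are orthogonal, and each inner product has second moment at most $\|T_j\|^2$. Lemma B.1(a) and $j!\binom rj\ge(r-d)^j$ yield
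$$\mathbb E\,U^2\le\sum_{j\le d}\frac{\|P^{(j)}\|_1^2}{j!\binom rj}\le\|P\|_1^2\sum_{j\ge0}\Big(\frac{C_0^2d}{r-d}\Big)^j\le2\|P\|_1^2.\qquad\square$$

### B.2 Proof of the Main Lemma

**Step 1. Reduction to one sign.** Let $\mathcal F_{t,j}$ be generated by $D,X_1,\dots,X_t,B_1,\dots,B_j$, and put $\psi(t,j)=\Psi(\mathcal F_{t,j})$. This function lies in $[0,1]$ and is nondecreasing in both arguments. Hence
$$\psi(0,N)-\psi(T,0)\le\sum_{j=0}^{N-1}\frac1T\sum_{t=0}^{T-1}\big[\psi(t,j+1)-\psi(t,j)\big].$$
Fix $j$, and write
$$\iota_t=\psi(t,j+1)-\psi(t,j),\qquad\Delta_t(r)=\psi(t+r,j)-\psi(t,j).$$
It suffices to bound the average of $\iota_t$ by $\omega(T)$. Telescoping gives
$$\frac1T\sum_{t=0}^{T-1}\Delta_t(r)\le\frac rT.\tag{5}$$

Fix $t$, and abbreviate $\mathcal F=\mathcal F_{t,j}$, $(h,s)=B_{j+1}$ and $\bar Y=Y-\mathbb E[Y\mid\mathcal F]$. Because $s$ is a sign, we can write
$$\mathbb E[Y\mid\mathcal F,h,s]=b(h)+c(h)s,$$
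where $b$ and $c$ are $\mathcal F$-measurable functions bounded by $1$. The vector $h$ is independent of $(Y,\mathcal F)$, so $\mathbb E\,\bar Yb(h)=0$. Therefore
$$\iota_t=\mathbb E\big[\bar Yc(h)s\big].\tag{6}$$
For every square-integrable $\mathcal F_{t+r,j}$-measurable $U$, conditioning and Cauchy–Schwarz give
$$|\mathbb E\,\bar YU|\le\sqrt{\Delta_t(r)\,\mathbb E\,U^2}.\tag{7}$$
Finally, given $\mathcal E$ and $\mathcal F$, the vectors $X_{t+1},X_{t+2},\dots$ remain i.i.d. with their original conditional law.

**Step 2. The case $\rho=1$.** Here $s=\mathrm{sign}(z)$, where $z=\langle h,u\rangle+\sqrt{1-\|u\|^2}\,\xi$ is standard normal. Put $K=\lceil\log_2T\rceil$, $R_0=P_1$, and $R_a=P_{2^a}-P_{2^{a-1}}$ for $1\le a\le K$. By (3),
$$\|R_a\|_1\le C2^{-a/2},\qquad\Big\|\mathrm{sign}-\sum_{a=0}^KR_a\Big\|_1\le CT^{-1/2}.$$

Apply Lemma B.2 to $c$ and $R_a$, conditionally on $\mathcal E$ and $\mathcal F$. It gives an estimator $U_a$ based on the next $r_a\le C2^a$ vectors $X_i$, with
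$$\mathbb E\big[\bar Yc(h)R_a(z)\big]=\mathbb E\,\bar YU_a,\qquad\mathbb E\,U_a^2\le C2^{-a}.$$
The estimator is $\mathcal F_{t+r_a,j}$-measurable because its definition does not involve $u$. By (6) and (7),
$$\iota_t\le CT^{-1/2}+C\sum_{a=0}^K\sqrt{2^{-a}\Delta_t(r_a)}.$$
Average over $t$. By Jensen's inequality and (5), each summand contributes at most $CT^{-1/2}$. The total is at most $C\log(2T)/\sqrt T$.

**Step 3. The case $\rho<1$.** Since $|\mathbb E[s\mid\mathcal F,h]|\le\rho$,
$$\iota_t=\mathbb E\big[c(h)^2\,\mathrm{Var}(s\mid\mathcal F,h)\big]\ge(1-\rho^2)\,\mathbb E\,c(h)^2.\tag{8}$$
Expand $\mathrm{sign}=\sum_d\beta_d\mathrm{He}_d/\sqrt{d!}$, where $\sum_d\beta_d^2=1$. By (4) and (6),
$$\iota_t=\rho\sum_d\beta_d\rho^d\,\mathbb E\big[\bar Y\langle c^{[d]},u^{\otimes d}\rangle\big].$$
We may replace $u^{\otimes d}$ by $X_{t+1}\otimes\dots\otimes X_{t+d}$ without changing the expectation. The resulting inner product has second moment at most $\mathbb E\|c^{[d]}\|^2$. Thus (7), Cauchy–Schwarz and (4) give
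$$\iota_t^2\le\mathbb E\,c(h)^2\cdot\sum_d\beta_d^2\rho^{2d}\Delta_t(d).$$
Combining this with (8) and (5), we find
$$\frac1T\sum_{t=0}^{T-1}\iota_t\le\frac{\sup_d d\rho^{2d}}{(1-\rho^2)T}\le\frac1{(1-\rho^2)^2T},$$
since $d\rho^{2d}\le\sum_{i=1}^d\rho^{2i}$. $\square$

## C Proof of Theorem 4.1

Fix $x_1,\dots,x_m$ and an integer $k$ with $N\le k\le m$. We will prove
$$\mathcal R_m^2\le\frac{CLk^2\log m}{m}+LN\omega(k).\tag{9}$$
Assign an arbitrary network to each labeling $\varepsilon$. Draw $\varepsilon$ uniformly, draw an independent uniform index $\mathsf i\in\{1,\dots,m\}$, and run the assigned network on $x_{\mathsf i}$. Put $Y=\varepsilon_{\mathsf i}$. It suffices to bound $(\mathbb E\,Yy_L)^2$, which is at most $\Psi(\mathsf i,y_L)$ by (P3).

**Step 1. Describing the sampled neurons.** Given $\varepsilon$, independently for each $\ell<L$, let $S_\ell$ be a list of $k_\ell=k$ independent uniform neurons of layer $\ell$. Let $S_L$ consist of the output neuron, so $k_L=1$. Write $Z_\ell$ for the outputs of the neurons in $S_\ell$, and put $\delta=m^{-3}$.

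For $\ell\ge2$, let $V_\ell$ be the matrix of rows of $W_\ell$ listed in $S_\ell$. Take the polar decomposition
$$V_\ell=A_\ell Q_\ell,\qquad A_\ell=(V_\ell V_\ell^\top)^{1/2},\qquad Q_\ell Q_\ell^\top\preceq I.$$
The rows of $A_\ell$ are unit vectors. Round them to a fixed $\delta$-net of $\mathbb S^{k_\ell-1}$ of size at most $(3/\delta)^{k_\ell}$, obtaining $\hat A_\ell$. For each entry $t$ of the list $S_{\ell-1}$, form
$$\hat q=\sqrt{1-\delta^2}\,q_t+\delta\eta,\qquad q_t=\sqrt{n_{\ell-1}}\,Q_\ell e_t,$$
with a fresh Gaussian vector $\eta\in\mathbb R^{k_\ell}$.

For $\ell\ge2$, the message $M_\ell$ consists of $\hat A_\ell$, these $k$ vectors $\hat q$, and the activation tables of the neurons in $S_\ell$. Each table has $N_\ell+1$ bits. The message $M_1$ consists of the activation tables and binary weights $\mathrm{sign}(G_1w)$ of the neurons in $S_1$. No message depends on $\mathsf i$ or contains a neuron's index.

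**Step 2. Moving back one layer.** We claim that, for $\ell\ge2$,
$$\Psi(\mathsf i,M_{\ell+1},\dots,M_L,Z_\ell)\le\Psi(\mathsf i,M_\ell,\dots,M_L,Z_{\ell-1})+N\omega(k)+\frac4m.\tag{10}$$
Let $\mathcal E$ be generated by $\varepsilon$, $\mathsf i$, $y_{\ell-1}$, the lists $S_\ell,\dots,S_L$, and the messages $M_{\ell+1},\dots,M_L$. Given $\mathcal E$, the embedding of layer $\ell$, the list $S_{\ell-1}$ and the noise in $M_\ell$ are still fresh. Put
$$v=y_{\ell-1}/\sqrt{n_{\ell-1}},\qquad u_0=Q_\ell v,\qquad u=\sqrt{1-\delta^2}\,u_0.$$

The $j$-th row of the embedding affects $Z_\ell$ only through $\zeta_j$ and the signs of
$$\big(V_\ell g_j,\ \langle\rho g_j+\sqrt{1-\rho^2}\,g_j',v\rangle\big).$$
Comparing covariances, this vector has the same conditional law as $(A_\ell h_j,z_j)$, where
$$z_j=\langle h_j,\rho u_0\rangle+\sqrt{1-\rho^2\|u_0\|^2}\,\xi_j.$$
Replace $A_\ell$ by $\hat A_\ell$. Also replace $z_j$ by $\sqrt{1-\delta^2}\,z_j+\delta\xi_j'$ with fresh Gaussian $\xi_j'$, which in law replaces $u_0$ by $u$. By Grothendieck's identity, each sign changes with probability at most $\delta/2$. The total variation cost is therefore at most $(k+1)N\delta/2\le1/m$.

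Let $D$ consist of $\mathsf i$, the messages $M_{\ell+1},\dots,M_L$, the matrix $\hat A_\ell$, and the activation tables of $S_\ell$. After the replacements, $Z_\ell$ is a function of $D$ and the observations $B_1,\dots,B_{N_\ell}$ of Lemma 3.1. By (P1) and (P2), the left side of (10) is at most $\Psi(D,B_1,\dots,B_{N_\ell})+4/m$.

For each entry $t$ of $S_{\ell-1}$, put $X=(y_{\ell-1})_t\,\hat q$. Given $\mathcal E$, these vectors are i.i.d. Since $(y_{\ell-1})_t^2=1$,
$$\mathbb E[X\mid\mathcal E]=u,\qquad\mathbb E[XX^\top\mid\mathcal E]=(1-\delta^2)Q_\ell Q_\ell^\top+\delta^2I\preceq I.$$
They are also functions of $M_\ell$ and $Z_{\ell-1}$. Lemma 3.1 with $T=k$, followed by (P1), proves (10).

**Step 3. Counting information.** Let $\Gamma=(G_1,G_1',\zeta_1)$ and $M=(M_1,\dots,M_L)$. Since $Z_1$ is a function of $(\mathsf i,\Gamma,M_1)$, iterating (10) gives
$$\Psi(\mathsf i,y_L)\le\Psi(\mathsf i,\Gamma,M)+LN\omega(k)+4L/m.$$
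Write $\mathsf{MI}$ for mutual information. The index $\mathsf i$ is independent of $(\varepsilon,\Gamma,M)$, and $\Gamma$ is independent of $\varepsilon$. Pinsker's inequality and the independence of the labels give
$$\Psi(\mathsf i,\Gamma,M)=\frac1m\sum_i\mathbb E\big(\mathbb E[\varepsilon_i\mid\Gamma,M]\big)^2\le\frac2m\sum_i\mathsf{MI}(\varepsilon_i;\Gamma,M)\le\frac2m\,\mathsf{MI}(\varepsilon;M\mid\Gamma).$$

The last mutual information is at most the expected relative entropy of the law of $M$ given $(\varepsilon,\Gamma,S_1,\dots,S_L)$, with respect to any fixed reference law. Take a product reference that is uniform on the discrete parts and standard Gaussian on the vectors $\hat q$. The discrete parts contribute at most
$$CLkN+\sum_{\ell\ge2}k_\ell^2\log(3/\delta).$$
Each vector $\hat q$ in $M_\ell$ contributes
$$\tfrac12(1-\delta^2)\big(\mathbb E\|q_t\|^2-k_\ell\big)+k_\ell\log(1/\delta)\le k_\ell\log(1/\delta),$$
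because $\mathbb E\|q_t\|^2=\mathbb E\operatorname{tr}Q_\ell Q_\ell^\top\le k_\ell$. Altogether,
$$\mathsf{MI}(\varepsilon;M\mid\Gamma)\le CLkN+Ck\log m\sum_{\ell\ge2}k_\ell.\tag{11}$$
This is at most $CLk^2\log m$, which proves (9).

**Step 4. Choosing $k$.** For $\rho=1$ we may assume $N^4\le m$, since $\mathcal R_m\le1$. Take $k=\lceil(Nm)^{2/5}\rceil$. For $\rho<1$ we may likewise assume $N^2\log m\le m$, and take $k=\lceil(Nm/\log m)^{1/3}\rceil$. In both cases $N\le k\le m$, and (9) gives the stated bound. $\square$

## D Proof of Corollary 4.1

The general capacity bounds follow by inserting $\mathcal R_m\ge0.8$ into Theorem 4.1.

For $L=2$, the sum in (11) equals $1$. Hence, for $N\le k\le m$,
$$\mathcal R_m^2\le Ck(N+\log m)/m+2N\omega(k).$$
Choose $k=O(N^2\log^2(2N))$ so that the last term is at most $0.1$. Memorization then forces $m\le Ck(N+\log m)$, and so $m=O(N^3\log^2(2N))$.

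For the last claim we use the standard Rademacher bound [20, Theorem 3.3]. For a class of $[0,1]$-valued losses, with probability at least $1-\delta$, every expected loss exceeds its empirical mean by at most twice the Rademacher complexity of the class plus $\sqrt{\log(1/\delta)/(2m)}$. The losses $(1-YF(x))/2$ have complexity at most $\mathcal R_m/2$. $\square$

## E Proof of Theorem 4.2

Let $n$ be the largest power of two below $c\rho^4N/\log N$, for a small constant $c$. Let $d$ be the largest odd integer below $n/(64\log n)$. Put $J=L-2$, so that $J\le n$ for large $N$.

**Step 1. The data.** Let $h_1,\dots,h_n$ be the rows of a Hadamard matrix. For $a\le n$, $b\le d$ and $j\le J$, take the input
$$x_{abj}=(h_a,h_b,\phi,1),$$
where $\phi\in\{-1,1\}^J$ equals $1$ only at position $j$. There are $ndJ\ge c_\rho LN^2/\log^3N$ inputs.

For any $\chi\in[-1,1]^n$, the vector $w=n^{-1}\sum_a\chi_ah_a$ satisfies $\|w\|\le1$ and $\langle w,h_a\rangle=\chi_a$. Thus every sign-valued function of $a$ alone, or of $b$ alone, is a linear form in $x_{abj}$ of norm at most $1$.

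**Step 2. Storing the labels.** Given labels $\varepsilon_{abj}$, draw independent uniform $r_1,\dots,r_d\in\{-1,1\}^n$, and put $z_{aj}=\mathrm{sign}(\sum_b\varepsilon_{abj}r_b)$. Then $\varepsilon_{abj}\langle z_{aj},r_b\rangle$ is a sum of $n$ independent signs of mean
$$2^{1-d}\binom{d-1}{(d-1)/2}\ge(2d)^{-1/2}.$$
It falls below half its expectation with probability at most $e^{-n/(16d)}\le n^{-4}$. By a union bound, we can fix the $r_b$ so that
$$\varepsilon_{abj}\langle z_{aj},r_b\rangle\ge\sqrt n\qquad\text{for all }a,b,j.\tag{12}$$

**Step 3. A threshold circuit.** Each layer $i\le J$ copies the input and computes the $n$ bits
$$\alpha_t^{(i)}=\mathrm{sign}\big(2\alpha_t^{(i-1)}+\phi_i+(z_{ai})_t+1\big),\qquad\alpha_t^{(0)}=-1.$$
Such a bit is $1$ exactly when its predecessor is $1$ or $\phi_i=(z_{ai})_t=1$. Hence $\alpha^{(J)}=z_{aj}$.

For each $t\le n$, layer $J+1$ has three neurons:
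$$\mathrm{sign}\big(\alpha_t^{(J)}+(r_b)_t-1\big),\qquad\mathrm{sign}\big(-\alpha_t^{(J)}-(r_b)_t-1\big),\qquad1.$$
Their sum is $\alpha_t^{(J)}(r_b)_t$. The output neuron takes the sign of the sum of all $3n$ values, which is $\varepsilon_{abj}$ by (12).

**Step 4. Embedding.** On every data point, each neuron's linear form $w$ satisfies $|\langle w,y\rangle|\ge\|w\|/3$. All widths are at most $5n$, so every cosine has magnitude at least $1/(7\sqrt n)$. Normalize the rows and use hyperdimension $N$ in every layer. By (1), some neuron deviates from the circuit with probability at most
$$5nL\exp\big(-2\rho^4N/(49\pi^2n)\big).$$
This is below $0.1$ when $c$ is small enough. $\square$

## F Proof of Theorem 4.3

**Upper bound.** The output is a function of $G_2$, $\mathrm{sign}(G_2y_1)$ and independent randomness. Apply Lemma 3.1 with trivial $D$, with $u=y_1/\sqrt{n_1}$, and with $X=\sqrt{n_1}(y_1)_te_t$ for uniform $t$. Using (P1) and (P3), we get
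$$(\mathbb E\,Yy_L)^2\le\Psi(S,Z)+N_2\omega(k),$$
where $S$ lists $k$ random neurons of layer 1 and $Z$ lists their outputs.

Let $\Pi$ project onto the span of the rows in $S$, with the bias coordinate omitted. Write a row of $G_1$ as $(g,g_0)$. Then $Z$ is a function of $S$ and $N_1$ independent copies of $(\Pi g,g_0,\langle g,x\rangle)$.

Replace each $\langle g,x\rangle$ by an independent standard normal variable. Given $x$, $Y$ and $S$, the relative entropy of one original triple with respect to its replacement is $-\frac12\log(1-\|\Pi x\|^2)$. This is at most $\|\Pi x\|^2$ when $\|\Pi x\|^2\le1/2$. By Pinsker's inequality, the total variation cost is at most $\sqrt{2N_1}\,\|\Pi x\|$. The same bound is trivial when $\|\Pi x\|^2>1/2$.

After the replacement, the observations are independent of $Y$, so $\Psi=(\mathbb EY)^2$. Also $\mathbb E\|\Pi x\|^2\le k\lambda$, because $S$ is independent of $x$. Property (P2) now gives (2).

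For $m\ge2$ orthonormal points, take the uniform distribution and a labeling with $|\mathbb EY|\le1/m$. Then $\lambda=1/m$. Choose $k=O(N_2^2\log^2(2N_2))$ so that the last term of (2) is at most $0.1$. Memorization gives
$$0.64\le0.35+4\sqrt{2kN_1/m},$$
and hence $m\le CkN_1$.

**Lower bound.** Take $\beta=0$, $k=\lfloor N_2^2/25\rfloor$ and $d=\lfloor N_1/(2\pi^2\log(20k))\rfloor$. Divide $kd$ orthonormal points into $k$ groups of size $d$. Each group has one hidden neuron, whose row is $d^{-1/2}\sum_i\varepsilon_ix_i$, summed over that group. The neuron outputs $1$ exactly when its count is at least $N_1/(\pi\sqrt d)$.

On input $x_i$, its mean count is at least twice this threshold if $i$ belongs to the group and $\varepsilon_i=1$. Otherwise the mean is at most zero. By Hoeffding's inequality, all $k$ neurons respond accordingly, except with probability $ke^{-N_1/(2\pi^2d)}\le0.05$. The hidden vector is then $-\mathbf 1$ for a negative label, and differs from $-\mathbf 1$ in one place for a positive label.

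The output neuron has row $-\mathbf 1/\sqrt k$, and outputs $1$ exactly when its count is below $N_2$. It is always correct in the first case. In the second case the angle is at least $2/\sqrt k$, so it errs with probability at most $e^{-2N_2/(\pi\sqrt k)}\le0.05$. $\square$

## G Proof of Theorem 5.1

**Step 1. The first layer.** Include an *anchor* neuron with row $(0,1)$. For each $i$ with $\varepsilon_i=-1$, include $R$ copies of the unit row proportional to $(x_i,-(1-\gamma/2))$, where $R\ge(N_1N_2)^2$. If there are no negative labels, include the row $(0,-1)$ instead.

On input $(x_j,1)$, the row for $i$ has cosine at least $\gamma/4$ if $j=i$, and at most $-\gamma/4$ otherwise. Copies have identical counts. By (1), every count has the strict sign of its cosine, except with probability
$$(m+1)e^{-N_1\gamma^2/(8\pi^2)}\le0.01.$$

Condition on this event, and let $e_0$ be the anchor's coordinate vector. For a positive label, $y_1$ is a positive multiple of $e_0$. For a negative label, the anchor's output is at most $N_1$, while $R$ other outputs are at least $1$. The cosine between $y_1$ and $e_0$ is then at most $N_1/\sqrt R\le1/N_2$.

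**Step 2. The second layer.** Let $f$ be the normalized all-ones vector on the non-anchor coordinates. Use the three rows $e_0,f,-f$. Call their outputs $a,b_+,b_-$, so that $b=b_++b_-$ is the absolute value of the count of $f$. Put $N_2=16K^6$ for a large integer constant $K$.

For a positive label, $a=N_2$ and the count of $f$ is centered. By Chebyshev's inequality,
$$b\le K\sqrt{N_2}=a/(4K^2),$$
except with probability $K^{-2}$.

For a negative label, the count of $e_0$ has mean at most $1$, so $a\le K\sqrt{N_2}$ except with probability $O(K^{-2})$. Also $b\ge\sqrt{N_2}/K$ except with probability $O(1/K)$. To see this, note that the count of $f$ is a sum of $N_2$ i.i.d. signs. If their mean has magnitude at most $1/2$, each value of the sum has probability $O(N_2^{-1/2})$. Otherwise Chebyshev's inequality applies. Thus $a\le K^2b$ except with probability $O(1/K)$.

Fix $K$ so that the failure probability for either label is at most $0.01$.

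**Step 3. The output.** Use the unit row proportional to $(1/(2K^2),-1,-1)$. The unnormalized row has norm at most $2$, and $\|y_2\|\le a+b$. The cosine is therefore at least $1/(16K^2)$ for a positive label, and at most $-1/(8K^2)$ for a negative label. By (1), a constant $N_3$ makes the output correct except with probability $0.01$. This proves memorization.

**Step 4. The floating-point network.** Its hidden layers are $y\mapsto\mathrm{ReLU}(\mathrm{ASU}(Wy/\|y\|))$. For a positive label, its second hidden vector is $(1,0,0)$. For a negative label, that vector tends to $(0,\mathrm{ASU}(m_-^{-1/2}),0)$ as $R\to\infty$, where $m_-$ is the number of negative labels. So all output signs are correct for large $R$.

**Step 5. The capacity.** Orthonormal points give capacity at least $e^{cN}$ for large $N$. Conversely, once the embeddings are fixed, any network's output is a function of $\mathrm{sign}(G_1x)$. This vector divides the data into at most $2^N$ cells, and the cells do not depend on the labels. A cell with $s$ points contributes at most $\sqrt s$ to the expected maximum of $\sum_i\varepsilon_iy_L(x_i)$. Cauchy–Schwarz gives $\mathcal R_m\le\sqrt{2^N/m}$, so the capacity is at most $2^{N+1}$. $\square$

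## H Proof of Proposition 5.1

Let $M(\mu)$ be the expected majority of $N$ independent signs of mean $\mu$. This function is odd, and its derivative is a positive multiple of $(1-\mu^2)^{(N-1)/2}$. It is therefore increasing and concave on $[0,1]$. Hoeffding's inequality gives $M(4/\sqrt N)\ge1-2e^{-8}$. Hence $\varphi=M\circ\mathrm{ASU}$ satisfies
$$\varphi(\alpha)\ge\min\big(0.99,\ \sqrt N\alpha/7\big),\qquad0\le\alpha\le1.$$

Give every hidden layer width $n$. Use the row $m^{-1/2}\sum_i\varepsilon_ix_i$ for all neurons of the first layer, and the row $\mathbf 1/\sqrt n$ for all later neurons. Each later neuron then sees a cosine equal to the average output of the preceding layer.

Given its input, the neurons of a layer are now independent. By the law of large numbers and the continuity of $\varphi$, as $n\to\infty$,
$$\varepsilon_iF(x_i)\longrightarrow\varphi^{\circ L}(m^{-1/2})\ge\min\big(0.99,\ (\sqrt N/7)^Lm^{-1/2}\big)=0.99.$$
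A sufficiently large $n$ therefore memorizes the points. $\square$
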